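# A Short Proof of the Asymptotic Unbiasedness of the Generalized Subspace Information Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Subspace Information Criterion (GSIC) of Tsuda, Sugiyama and Müller predicts the generalization error of regularized least squares. Their main theorem bounds its bias by $O(n^{-2})$ when the estimator is a polynomial in the $n$ outputs. This note gives a short, self-contained proof. Expanding in one noise variable at a time yields an exact formula for the bias, in which the terms of degree zero, one and two vanish. Neither counting of index patterns nor induction on derivatives is needed. For a bounded design matrix, the same argument gives the sharp rate $O(n^{-3})$.

## 1 Introduction

Choosing a regularization constant requires an estimate of the generalization error that can be computed from the data. For quadratic regularizers, the Subspace Information Criterion (SIC) [1] provides an unbiased one by comparing the regularized estimator with least squares. Tsuda, Sugiyama and Müller [2] extended it to non-quadratic regularizers and showed that the resulting criterion, GSIC, has bias $O(n^{-2})$.

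Their proof expands the estimator and its Jacobian in all $n$ noise variables and bounds the two remainders separately. It needs one lemma counting the index patterns that survive expectation, and another bounding all mixed derivatives by two inductions. I know of no other published proof of the theorem.

Closely related results concern Stein's unbiased risk estimate [3]. For Gaussian noise, GSIC is an instance of the generalized Stein estimates of Eldar [4] and Vaiter et al. [5], which are exactly unbiased; see also [6] for Stein-type ideas in the setting of SIC. For other noise, Fathi et al. [7] bound the bias of Stein's estimate through Stein kernels and zero biasing. Deledalle [8, Theorem 4.3] treats a related criterion for sample means by the delta method, again with two separate expansions.

The proof below combines two known devices. The first is to regard the estimator as a function of a $p$-dimensional statistic, as in [4]. The second is Stein's leave-one-out argument [9], followed by an expansion of $E[\epsilon g(\epsilon)]-\sigma^2E[g'(\epsilon)]$, as in [10] and [11, Proposition 3.1]. The gain from a vanishing third moment is also familiar [12]. The contribution here is to show that these devices make both lemmas of [2] unnecessary. No result of these papers is used without proof.

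Sec. 2 fixes the setting, and Sec. 3 presents the idea and the theorem. Sec. 4 examines the assumptions, and Sec. 5 concludes. The entire proof of the theorem is in Appendices A and B.

## 2 Preliminaries

The setting is that of [2]. The outputs are

$$y=z+\epsilon,\qquad z=K\theta^*,$$

where $K$ is a deterministic $n\times p$ design matrix of rank $p$. The noise variables $\epsilon_1,\dots,\epsilon_n$ are independent and have a common symmetric distribution with variance $\sigma^2$. Put

$$G=\tfrac1nK^TK,\qquad V=(K^TK)^{-1},\qquad \hat\theta^u=VK^Ty.$$

For a twice differentiable regularizer $R$ and a constant $\lambda\ge0$, the estimator $\hat\theta=\hat\theta(y)$ minimizes

$$L_r(\theta)=\tfrac1n|K\theta-y|^2+\lambda R(\theta),$$

where $|\cdot|$ is the Euclidean norm. As in [2], the minimizer is assumed unique, and the Hessian at the minimizer,

$$H=H(y)=2G+\lambda\nabla\nabla R(\hat\theta(y)),$$

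is assumed invertible.

Let $P$ be the positive semidefinite matrix of second moments of the basis functions. Write $\langle\theta,\theta'\rangle=\theta^TP\theta'$ and $\|\theta\|^2=\langle\theta,\theta\rangle$. The mean generalization error is

$$J_G=E\|\hat\theta-\theta^*\|^2.$$

**Definition 1 (GSIC [2])** *With $W^0=\frac2nH^{-1}$,*

$$\mathrm{GSIC}=\|\hat\theta-\hat\theta^u\|^2+2\sigma^2\operatorname{tr}(PW^0)-\sigma^2\operatorname{tr}(PV).$$

Here $\sigma^2$ is the true variance, as in the proof in [2].

As $n$ grows, $p$, $\lambda$, $R$, $P$, $\theta^*$ and the noise distribution stay fixed. The proof in [2] tacitly treats the design and the inverse Hessian as being of order one when it reads orders of magnitude from its equation (60). Only the following part of that convention is needed: for some fixed $\delta>0$,

$$G,\quad G^{-1}\quad\text{and}\quad H(z+Ku)^{-1}\ \ (|u|\le\delta)\quad\text{are bounded uniformly in }n. \tag{1}$$

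Sec. 4.1 shows that (1) is implicit in the estimates of [2], and that the theorem is false without some such convention. Throughout, $C$ denotes constants independent of $n$ and of the sample index $i$.

## 3 Bias of GSIC

### 3.1 Basic Idea

Let $a_1,\dots,a_n$ be the columns of $VK^T$. The least squares error is

$$v=\hat\theta^u-\theta^*=\sum_i\epsilon_ia_i,\qquad\text{and}\qquad\sum_ia_ia_i^T=V. \tag{2}$$

The estimator depends on the noise only through $v$. Thus $\epsilon_i$ always enters multiplied by the small vector $a_i$.

After averaging over the other noise variables, sample $i$ contributes $2E[\sigma^2g_i'(\epsilon_i)-\epsilon_ig_i(\epsilon_i)]$ to the bias, where $g_i$ is a polynomial in one variable. This expression vanishes on the monomials $1$, $t$ and $t^2$. The remaining coefficients of $g_i$ are $O(|a_i|^4)$, and

$$\sum_i|a_i|^4\le\Big(\sum_i|a_i|^2\Big)^2=(\operatorname{tr}V)^2=O(n^{-2}). \tag{3}$$

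### 3.2 Asymptotic Unbiasedness

**Theorem 1** *In the setting of Sec. 2, suppose that $\hat\theta$ is a polynomial in $y$ of degree at most a fixed $b\ge1$, and that $E|\epsilon_1|^b<\infty$. Then*

$$E[\mathrm{GSIC}]=J_G+O(n^{-2}).$$

*If the entries of $K$ are uniformly bounded, the remainder is $O(n^{-3})$.*

The first assertion is Theorem 1 of [2]. With only $b$ moments, $J_G$ may be infinite, in which case $E[\mathrm{GSIC}]$ is infinite too. Appendix A derives a formula for the bias, and Appendix B bounds it.

## 4 Role of the Assumptions

Nothing in this section is needed to prove Theorem 1.

### 4.1 Uniformity and Sharpness

The proof in [2] uses the estimate that the $k$-th partial derivatives of $\hat\theta$ and $\hat\theta^u$ at $z$ are $O(n^{-k})$, with the entries of $K$ treated as bounded. These estimates imply (1). Indeed, $G$ is then bounded, and so is $G^{-1}=n\sum_ia_ia_i^T$. Each $k$-th partial derivative of $u\mapsto\hat\theta(z+Ku)$ at $0$ is a sum of $n^k$ terms of size $O(n^{-k})$. The Jacobian of this polynomial, which equals $2H^{-1}G$ by (4) below, is therefore bounded on the unit ball.

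The following example shows both that the bound on $H^{-1}$ cannot simply be omitted and that the rate $n^{-3}$ is sharp. Take $p=2$, $P=I$, $\lambda=1$, $\theta^*=0$ and noise uniform on $\{-1,1\}$. Let $\psi$ be the inverse of $t\mapsto t+t^3$, and put

$$R(\theta)=2\int_0^{\theta_1}\psi(t)\,dt-|\theta|^2.$$

For $\alpha\ge1$, let $r=(1,\alpha)^T$ and $s=(1,-1/\alpha)^T$. Choose a bounded design with $G=I+ss^T$. The eigenvalues of $G$ lie in $[1,3]$, and $Gr=r$.

The loss has a positive definite Hessian everywhere, and its stationarity equation is

$$\psi(\theta_1)(1,0)^T+(s^T\theta)s=Gv.$$

Multiplying by $r^T$ gives $\psi(\theta_1)=r^Tv$, and the second coordinate shows that $s^T\theta$ is linear in $v$. Hence $\hat\theta$ is $(r^Tv)^3r$ plus a linear function of $v$. Formula (7) below, which does not use (1), gives

$$E[\mathrm{GSIC}]-J_G=4\sum_i(r^Ta_i)^4\ge\frac4n(r^TVr)^2=\frac{4(1+\alpha^2)^2}{n^3}.$$

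For $\alpha=1$, condition (1) holds and the bias has order exactly $n^{-3}$. For $\alpha=n$, only the bound on $H^{-1}$ fails, and the bias diverges.

### 4.2 The Polynomial Assumption

The regularizer in this example is unbounded below, and necessarily so. If $R$ is bounded below, then $L_r(\hat\theta)\le L_r(0)$ gives

$$|K\hat\theta-y|^2\le|y|^2+n\lambda\,(R(0)-\inf R).$$

So $\hat\theta$ grows at most linearly in $y$, and if it is a polynomial, it is affine. By (7), GSIC is then exactly unbiased, even without (1).

A version without the polynomial assumption, which [2] leaves open, is therefore of interest. The same argument gives one for smooth, strongly convex losses.

**Proposition 1** *In the setting of Sec. 2, let $R$ be of class $C^4$ with bounded third and fourth derivatives. Suppose that $2G+\lambda\nabla\nabla R(\theta)\succeq cI$ for all $\theta$ and $n$, with $c>0$ fixed, and that $E\epsilon_1^4<\infty$. Then both conclusions of Theorem 1 hold.*

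Appendix C gives the proof.

## 5 Concluding Remarks

The bias of GSIC is a sum of $n$ errors in the one-dimensional Stein identity. For symmetric noise this identity is exact on quadratics, so sample $i$ contributes only $O(|a_i|^4)$. This gives the theorem of [2], and the sharp rate for bounded designs. Like the original theorem, these results do not cover the non-differentiable $\ell_1$ regularizer or a number of parameters growing with $n$.

## A Derivation of the Bias Formula

Define $F(u)=\hat\theta(z+Ku)$ for $u\in\mathbb R^p$. This is a polynomial of degree at most $b$. Since $K^T\epsilon=K^TKv$, the losses for the outputs $z+\epsilon$ and $z+Kv$ differ by a term independent of $\theta$. Hence $\hat\theta=F(v)$.

Differentiating the stationarity equation $2G(F(u)-\theta^*-u)+\lambda\nabla R(F(u))=0$ gives

$$\nabla F(u)=2H(z+Ku)^{-1}G. \tag{4}$$

Thus $W^0=\nabla F(v)V$, and (2) gives $\operatorname{tr}(PW^0)=\sum_i\langle a_i,\nabla F(v)a_i\rangle$. Each summand is a polynomial in $\epsilon$ of degree less than $b$, so it is integrable.

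We have $\hat\theta-\hat\theta^u=(\hat\theta-\theta^*)-v$, with $Ev=0$ and $E\|v\|^2=\sigma^2\operatorname{tr}(PV)<\infty$. If $J_G=\infty$, it follows that $E[\mathrm{GSIC}]=\infty$. Assume from now on that $J_G<\infty$. Then each $\epsilon_i\langle a_i,F(v)\rangle$ is integrable by the Cauchy–Schwarz inequality, and expanding the square in Definition 1 gives

$$E[\mathrm{GSIC}]-J_G=2\sum_iE\big[\sigma^2\langle a_i,\nabla F(v)a_i\rangle-\epsilon_i\langle a_i,F(v)\rangle\big].$$

The vector $v^{(i)}=v-\epsilon_ia_i$ is independent of $\epsilon_i$. Define

$$g_i(t)=E\langle a_i,F(v^{(i)}+ta_i)\rangle. \tag{5}$$

Conditioning the $i$-th summand on $\epsilon_i$ yields

$$E[\mathrm{GSIC}]-J_G=2\sum_iE\big[\sigma^2g_i'(\epsilon_i)-\epsilon_ig_i(\epsilon_i)\big]. \tag{6}$$

## B Proof of Theorem 1

Write $g_i(t)=\sum_{k=0}^bc_{ik}t^k$ and $m_k=E\epsilon_1^k$. The monomials $1$, $t$ and $t^2$ contribute $-m_1$, $\sigma^2-m_2$ and $2\sigma^2m_1-m_3$ to the expectation in (6). All three are zero, so

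$$E[\mathrm{GSIC}]-J_G=2\sum_{i=1}^n\sum_{k=3}^bc_{ik}\,(k\sigma^2m_{k-1}-m_{k+1}). \tag{7}$$

No extra moment is assumed here. If $E|\epsilon_1|^{b+1}=\infty$, the integrability of $\epsilon_ig_i(\epsilon_i)$ forces $c_{ib}=0$, and the term of degree $b$ is absent.

It remains to bound $c_{ik}$. By (1) and (4), $\nabla F$ is bounded on the ball $|u|\le\delta$, uniformly in $n$. Its entries lie in the fixed finite-dimensional space of polynomials of degree less than $b$ in $p$ variables. All norms on this space are equivalent, so the coefficients of $\nabla F$ are uniformly bounded. Hence so are the nonconstant coefficients of $F$. Reading off the coefficient of $t^k$ in (5) gives

$$|c_{ik}|\le C|a_i|^{k+1}\big(1+E|v^{(i)}|^b\big)\qquad(1\le k\le b).$$

The last factor is bounded, because the triangle inequality in $L^b$ and the Cauchy–Schwarz inequality give

$$\big(E|v^{(i)}|^b\big)^{1/b}\le C\sum_j|a_j|\le C\sqrt{n\operatorname{tr}V}=C\sqrt{\operatorname{tr}G^{-1}}=O(1).$$

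Since also $|a_i|=O(1)$, we get $|c_{ik}|\le C|a_i|^4$ for $k\ge3$. By (7) and (3),

$$\big|E[\mathrm{GSIC}]-J_G\big|\le C\sum_i|a_i|^4=O(n^{-2}).$$

If the entries of $K$ are bounded, the columns $a_i$ of $\frac1nG^{-1}K^T$ are $O(n^{-1})$, and the sum is $O(n^{-3})$. ■

## C Proof of Proposition 1

By strong convexity and the implicit function theorem, $F$ is of class $C^3$ and satisfies (4). That identity and its first two derivatives show that the derivatives of $F$ of orders one to three are bounded uniformly in $u$ and $n$. Consequently $J_G<\infty$, and (5) may be differentiated three times under the expectation. So (6) holds as before, and $|g_i'''|\le C|a_i|^4$.

Subtracting from $g_i$ its quadratic Taylor polynomial at $0$ leaves (6) unchanged. The remainder $h_i$ satisfies $|h_i(t)|\le C|a_i|^4|t|^3$ and $|h_i'(t)|\le C|a_i|^4t^2$. The bias is therefore $O(\sum_i|a_i|^4)$, which gives both rates. ■
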